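\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\SE}{\mathsf{SE}}
\newcommand{\MMSE}{\mathsf{MMSE}}
\newcommand{\qA}{q_{\mathsf{AMP}}}
\newcommand{\qB}{q_{\mathsf{Bayes}}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\cc}{\mathsf{c}}
\newcommand{\tE}{\widetilde{E}}
\newcommand{\tth}{\widetilde{\theta}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Polynomials of Every Degree and Fixed Points of\\ Approximate Message Passing in Rank-One Matrix Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

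\begin{document}
\maketitle

\begin{abstract}
A vector $\theta\in\mathbb{R}^n$ with i.i.d.\ entries is to be estimated from the matrix $\theta\theta^{\sT}/\sqrt n$ observed in Gaussian noise, using a polynomial of degree $D$. It is known that, under a stability condition, degree $o(n)$ does no better than approximate message passing (AMP), while a large multiple of $n$ suffices to approach the Bayes error. These results leave open how the error passes from one value to the other.

We treat all degrees at once. For every bounded prior with nonzero mean and every large $D$, with no upper limit in terms of $n$, we prove that the optimal degree-$D$ error is the error of a stable fixed point of AMP state evolution, up to an arbitrarily small change of the signal-to-noise ratio. In a hard phase with two stable fixed points, it follows that there is a critical degree $D^*=\Theta(n)$. For most signal-to-noise ratios, degree $(1-\varepsilon)D^*$ does not improve on AMP, and degree $(1+\varepsilon)D^*$ is asymptotically Bayes optimal.
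\end{abstract}

\section{Introduction}

In many high-dimensional problems, the best known efficient algorithms are strictly less accurate than the Bayes estimator. Unconditional hardness results are out of reach, so such gaps are studied within restricted classes of algorithms. Approximate message passing (AMP) is one such class, and its accuracy can be computed exactly \cite{BM,MV}. Low-degree (Low-Deg) polynomials are another \cite{SW22,SW25}. They come with a complexity parameter, the degree, which interpolates between simple statistics and the Bayes estimator. This paper asks how the optimal error behaves over the whole range of that parameter.

We work in the rank-one model
\begin{equation}\label{eq:model}
Y=X+\lambda^{-1/2}Z,\qquad X=\theta\theta^{\sT}/\sqrt n .
\end{equation}
The entries of $\theta$ are i.i.d.\ copies of $\Theta\sim\pi$. The noise $Z$ is symmetric and independent of $\theta$, with independent entries $Z_{ij}\sim\mathsf N(0,1)$ for $i<j$ and $Z_{ii}\sim\mathsf N(0,2)$. The signal-to-noise ratio $\lambda$ can be absorbed by rescaling $\Theta$ to $\lambda^{1/4}\Theta$, so this is the model of Montanari and Wein \cite{MW}. Throughout we assume that
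\begin{equation}\label{eq:ass}
\pi\text{ is fixed, is supported in }[-B,B],\text{ is not a point mass, and has mean }\mu\neq0 .
\end{equation}
Let $\MMSE_n(D,\lambda)$ be the infimum of $n^{-1}\E\|\hat\theta(Y)-\theta\|_2^2$ over estimators whose coordinates are polynomials of degree at most $D$. For $D=\infty$, all estimators are allowed. Put
\[
Q_n(D,\lambda):=\E[\Theta^2]-\MMSE_n(D,\lambda).
\]

What is known about $Q_n$ is expressed through the potential
\[
\Psi_\lambda(q):=\frac{\lambda q^2}{4}-\frac{\lambda q}{2}\,\E[\Theta^2]+I\big(\Theta;\sqrt{\lambda q}\,\Theta+G\big),\qquad q\ge0,
\]
where $G\sim\mathsf N(0,1)$ is independent of $\Theta$ and $I$ is mutual information. Let $\qA(\lambda)$ be its smallest stationary point. The limiting error of Bayes AMP is $\E[\Theta^2]-\qA(\lambda)$.

\begin{theorem}[Earlier work]\label{thm:earlier}
Assume \eqref{eq:ass} and fix $\lambda>0$.
\begin{enumerate}
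\item[(i)] {\rm\cite{MW}} For each fixed $D$, $\lim_nQ_n(D,\lambda)\le\qA(\lambda)$, and this limit tends to $\qA(\lambda)$ as $D\to\infty$.
\item[(ii)] {\rm\cite[Theorems 1.2(a) and 3.1]{FJSW}} If $\Psi_\lambda''(\qA(\lambda))>0$ and $D_n=o(n)$, then $\limsup_nQ_n(D_n,\lambda)\le\qA(\lambda)$.
\item[(iii)] {\rm\cite{LM}, \cite[Theorem 1.1]{MW}} If $\Psi_\lambda$ has a unique global minimizer $\qB(\lambda)$, then $Q_n(\infty,\lambda)\to\qB(\lambda)$.
\end{enumerate}
\end{theorem}

Li \cite{Li} extended the bound in (i) to degree $o(n^{1/60})$. Part (ii), due to Fu, Jones, Sohn and Wein, is the closest earlier result. It is stated there with unit noise variance on the diagonal; adding independent noise cannot decrease the optimal degree-$D$ error, by Jensen's inequality. The same authors show that degree $O_\varepsilon(n)$ comes within $\varepsilon$ of the Bayes error. Hence, when $\qA<\qB$, the entire passage between the two values takes place at degrees proportional to $n$. These works do not describe that passage. For instance, they are consistent with an error that decreases smoothly as a function of $D/n$.

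We prove the following (see Theorem~\ref{thm:main} and Corollary~\ref{cor:aon}).
\begin{itemize}
\item For every large degree $D$, however it depends on $n$, the value $Q_n(D,\lambda)$ is a local minimizer of $\Psi_\lambda$, up to an arbitrarily small perturbation of $\lambda$.
\item If the only local minimizers are $\qA<\qB$, then $Q_n$ jumps from one to the other at a critical degree of order $n$. For most $\lambda$ the jump occurs within a window of width $o(n)$.
\end{itemize}

There is a tempting argument for the first claim: an estimator that is not at a fixed point should be improvable by running AMP from it. This fails because a nonlinear step multiplies the degree by a constant, and the whole transition lies within a constant factor of $n$. We have to show that AMP can be run on a good estimator \emph{without any increase in degree}.

The proof does this in three steps. First, by differentiating an estimator that has passed a fixed point, we obtain estimators of $\theta^{\otimes k}$ for every $k$, with no larger degree. Second, a spectral radius argument extracts from them a single vector all of whose tensor powers are available at that degree. Each AMP step is then a linear operation on these powers. Both steps control only the tree-shaped terms in a diagram expansion. The third step removes all other terms, again without raising the degree. It is a counterpart, valid at every degree, of the constant-degree reduction to trees in \cite{MW}.

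Section~\ref{sec:main} gives the background and the precise statements. Section~\ref{sec:cor} derives the corollary from the theorem, and Section~\ref{sec:proof} proves the theorem. The finite-$n$ estimates are proved in the appendices.

\section{Main results}\label{sec:main}

\subsection{Background: AMP}

The accuracy of Bayes AMP follows the state evolution recursion $q_{t+1}=\SE_\lambda(q_t)$, $q_0=0$, where
\[
\SE_\lambda(q):=S(\lambda q),\qquad S(\tau):=\E\big\{\E[\Theta\mid\sqrt\tau\,\Theta+G]^2\big\}.
\]
We use the following standard facts \cite{GWSV}. Under \eqref{eq:ass}, $S$ is continuous and strictly increasing on $[0,\infty)$, real analytic on $(0,\infty)$, and satisfies $\mu^2=S(0)\le S\le\E[\Theta^2]$. Moreover,
\begin{equation}\label{eq:psiprime}
\Psi_\lambda'(q)=\tfrac\lambda2\big(q-\SE_\lambda(q)\big).
\end{equation}
Let $\cM(\lambda)$ be the set of local minimizers of $\Psi_\lambda$. It is finite, and it consists of the stable fixed points of $\SE_\lambda$, meaning those that attract from both sides.

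\subsection{Background: Low-Deg}

By symmetry, $Q_n(D,\lambda)$ is the supremum of $\E[\theta_1f(Y)]^2/\E[f(Y)^2]$ over polynomials $f$ of degree at most $D$. We rewrite this using the Segal--Bargmann transform \cite{Bar}.

Let $W$ be a symmetric matrix, independent of $\theta$, whose entries $W_e$, $e=(i,j)$, $i\le j$, are independent circular complex Gaussians with $\E|W_e|^2=\sigma_e^2:=\mathrm{Var}(Z_e)/\lambda$. We say that $W$ has \emph{level} $\lambda$. The monomials $W^\alpha$ are orthogonal, with $\E|W^\alpha|^2=\alpha!\,\sigma^{2\alpha}$. The map from $f$ to $g(z):=\E f(z+\lambda^{-1/2}Z)$ is a degree-preserving bijection on polynomials. For real $x$, expansion in Hermite polynomials gives
\begin{equation}\label{eq:iso}
\E|f(x+\lambda^{-1/2}Z)|^2=\sum_\alpha\frac{\sigma^{2\alpha}}{\alpha!}|\partial^\alpha g(x)|^2=\E|g(x+W)|^2 .
\end{equation}
We identify $g$ with the random variable $g(X+W)$ and write $\|g\|_\lambda^2=\E|g(X+W)|^2$. Then
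\begin{equation}\label{eq:Q}
Q_n(D,\lambda)=\sup_{\deg g\le D}\frac{|\E[\theta_1g(X)]|^2}{\|g\|_\lambda^2}.
\end{equation}
Complex coefficients may be allowed, since one can multiply $f$ by a phase and take its real part. The norm $\|g\|_\lambda$ is nonincreasing in $\lambda$, so $Q_n$ is nondecreasing in both arguments. Finally, Taylor's formula and Cauchy--Schwarz give, for entire $g$ and complex symmetric $x,u$,
\begin{equation}\label{eq:eval}
|g(x+u)|^2\le e^{\lambda\|u\|_F^2/2}\,\E|g(x+W)|^2 .
\end{equation}

\subsection{Statement of main results}

Given degrees $D_n$, call $q(\cdot)$ a \emph{limit profile} if it is the pointwise limit of $Q_n(D_n,\cdot)$ along a subsequence. By Helly's theorem, every subsequence has a further subsequence with a limit profile.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:ass} and let $0<\lambda_-<\lambda<\lambda_+$. There are constants $n_0,D_0$ such that for all $n\ge n_0$ and all $D\ge D_0$, some $q\in\cM(\lambda)$ satisfies
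\begin{equation}\label{eq:main}
\MMSE_n(D,\lambda_+)\le\E[\Theta^2]-q\le\MMSE_n(D,\lambda_-).
\end{equation}
Consequently, for any sequence $D_n\to\infty$, every limit profile satisfies $q(\lambda)\in\cM(\lambda)$ at each of its continuity points, and so for all but countably many $\lambda$.
\end{theorem}

Call a bounded open interval $J\subset(0,\infty)$ a \emph{two-well hard phase} if, for every $\lambda\in J$, the potential $\Psi_\lambda$ has exactly three stationary points, all nondegenerate, and the largest is its unique global minimizer. This is the familiar picture for sparse priors; see \cite[Figure 2]{FJSW}. The three points depend continuously on $\lambda$. Their ranges are disjoint intervals, because a given $q$ is a fixed point of $\SE_\lambda$ for at most one $\lambda$. Fix $q^\circ$ in the range of the middle one, so that $\qA<q^\circ<\qB$ throughout $J$. Define the critical degree
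\[
D_n^*(\lambda):=\min\{D:\ Q_n(D,\lambda)\ge q^\circ\}.
\]

\begin{corollary}\label{cor:aon}
Assume \eqref{eq:ass} and let $J$ be a two-well hard phase.
\begin{enumerate}
\item[(a)] For any $D_n\to\infty$ and any limit profile $q$, there is $\lambda_*\in\overline J$ such that $q=\qA$ on $J\cap(0,\lambda_*)$ and $q=\qB$ on $J\cap(\lambda_*,\infty)$.
\item[(b)] For every $\lambda\in J$ there are $0<c<C<\infty$ such that $Q_n(cn,\lambda)\to\qA(\lambda)$ and $Q_n(Cn,\lambda)\to\qB(\lambda)$. In particular, $D_n^*(\lambda)=\Theta(n)$.
\item[(c)] For every $\varepsilon\in(0,1)$, the following limits hold in Lebesgue measure on $J$:
\[
Q_n\big((1-\varepsilon)D_n^*(\lambda),\lambda\big)\to\qA(\lambda),\qquad
Q_n\big((1+\varepsilon)D_n^*(\lambda),\lambda\big)\to\qB(\lambda).
\]
Every subsequence has a further subsequence along which they hold for all but countably many $\lambda\in J$.
\end{enumerate}
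\end{corollary}

\paragraph{Equivalence at every degree.} Theorem~\ref{thm:earlier} associates the first stationary point of $\Psi_\lambda$ with small degrees and the global minimizer with unrestricted estimators. Theorem~\ref{thm:main} extends the correspondence between polynomials and state evolution to all degrees in between. It needs no stability assumption and allows any number of fixed points. Its proof does not use Theorem~\ref{thm:earlier}, which enters only to locate $D_n^*$ at scale $n$.

\paragraph{No gradual tradeoff.} Part (c) is an all-or-nothing transition, in the terminology of \cite{RXZ}, with the degree in the role of the sample size. Any fixed improvement over AMP costs, to first order, the same degree as Bayes optimality.

\paragraph{Related techniques.} Tree expansions of AMP appear in \cite{BLM,MW,JP}. Testing a polynomial against the scalar posterior mean, as in Lemma~\ref{lem:rec}, is in the spirit of the certificates of \cite{Li,FJSW}. The spaces in Lemma~\ref{lem:closure} form a subproduct system, and the link between characters and product vectors used in Lemma~\ref{lem:char} comes from that theory \cite{SS,DRS}.

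\paragraph{What remains open.} We do not identify $D_n^*/n$ or prove that it converges, and we do not know whether part (c) holds at every single $\lambda$. The proof uses both the boundedness and the nonzero mean of the prior. In their ranges of degrees, \cite{MW,Li,FJSW} allow sub-Gaussian priors, and \cite{FJSW} also allows zero mean.

\section{Proof of Corollary \ref{cor:aon}}\label{sec:cor}

We need the following variant of \cite[Appendix E]{FJSW}. A short proof is included in Appendix~\ref{app:smooth}.

\begin{lemma}\label{lem:linear}
For $\lambda_0<\lambda$ there is $C$ such that $Q_n(Cn,\lambda)\ge Q_n(\infty,\lambda_0)-o_n(1)$.
\end{lemma}

\emph{Part (a).} By Theorem~\ref{thm:main}, $q(\lambda)\in\{\qA(\lambda),\qB(\lambda)\}$ on a dense subset of $J$. The function $q$ is nondecreasing, and the two branches are continuous and separated by $q^\circ$. This proves (a). It also gives two implications, valid along any subsequence, for $D_n\to\infty$ and $\lambda_-<\lambda<\lambda_+$ in $J$:
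\begin{equation}\label{eq:dich}
\begin{aligned}
\limsup Q_n(D_n,\lambda_+)\le q^\circ&\ \Longrightarrow\ Q_n(D_n,\lambda)\to\qA(\lambda),\\
\liminf Q_n(D_n,\lambda_-)\ge q^\circ&\ \Longrightarrow\ Q_n(D_n,\lambda)\to\qB(\lambda).
\end{aligned}
\end{equation}

\emph{Part (b).} Fix $\lambda_0<\lambda_-<\lambda<\lambda_+$ in $J$. Some $c>0$ satisfies $\limsup Q_n(cn,\lambda_+)\le q^\circ$, since otherwise a diagonal sequence of degrees $o(n)$ would contradict Theorem~\ref{thm:earlier}(ii). By Lemma~\ref{lem:linear} and Theorem~\ref{thm:earlier}(iii), some $C$ satisfies $\liminf Q_n(Cn,\lambda_-)\ge\qB(\lambda_0)>q^\circ$. Now apply \eqref{eq:dich}.

\emph{Part (c).} The functions $D_n^*/n$ are nonincreasing. By (b) and Helly's theorem, any subsequence has a further one along which they converge pointwise to a nonincreasing $\delta:J\to(0,\infty)$. Let $\lambda$ be a continuity point of $\delta$. Choose $\lambda_-<\lambda<\lambda_+$ with $(1-\varepsilon)\delta(\lambda)<\delta(\lambda_+)$ and $(1+\varepsilon)\delta(\lambda)>\delta(\lambda_-)$. For large $n$,
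\[
(1-\varepsilon)D_n^*(\lambda)<D_n^*(\lambda_+),\qquad(1+\varepsilon)D_n^*(\lambda)\ge D_n^*(\lambda_-),
\]
so \eqref{eq:dich} gives both limits at $\lambda$. Since $\delta$ has only countably many discontinuities, the subsequence statement follows. It implies convergence in measure. \qed

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

Fix a sequence of dimensions $n\to\infty$ and degrees $D_n\to\infty$. Until the last step of the proof, the level $\lambda$ is arbitrary but fixed, and we omit it from norms.

\subsection{Reduction to trees}

Let $\cH_n$ be the space of finite sums $F=\sum_\alpha c_\alpha(\theta)W^\alpha$ with $c_\alpha\in L^2(\pi^{\otimes n})$, normed by $\|F\|^2=\E|F|^2$. It contains all polynomials $g=g(X+W)$. We view $\alpha$ as a multigraph on $[n]$, with $|\alpha|$ edges spanning a vertex set $V(\alpha)$. Loops and double edges count as cycles. We write $\partial_e=\partial/\partial W_e$.

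Let $E_i$ integrate out $\theta_i$ and the $i$-th row of $W$; the latter amounts to setting that row to zero. Put $P_i=\mathrm{Id}-E_i$ and
\[
N_{\rm e}=\sum_eW_e\partial_e,\qquad N=\sum_{i=1}^nP_i+N_{\rm e},\qquad\chi=\sum_{i=2}^nP_i-N_{\rm e}.
\]
For $V(\alpha)\subseteq U\subseteq[n]$, let $\cH_{U,\alpha}$ consist of the terms $c(\theta_U)W^\alpha$ in which $c$ has mean zero in $\theta_i$ for each $i\in U\setminus V(\alpha)$. These subspaces form an orthogonal decomposition of $\cH_n$. On $\cH_{U,\alpha}$ we have $P_i=\one_{i\in U}$, $N=|U|+|\alpha|$ and $\chi=|U\setminus\{1\}|-|\alpha|$.

A sequence $F_n\in\cH_n$ is \emph{regular} if $\limsup_n\|e^{sN}F_n\|<\infty$ for some $s>0$. Thus a regular sequence is concentrated on diagrams of bounded size in the variables $(\theta,W)$, whatever its degree in $X+W$. A little slack in $\lambda$ guarantees regularity.

\begin{lemma}\label{lem:smooth}
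For $\lambda_0<\lambda$ there is $s>0$ such that $\|e^{sN}g\|_\lambda^2\le3\|g\|_{\lambda_0}^2$ for all $n$ and all polynomials $g$.
\end{lemma}

Define the orthogonal projection
\[
\Pi F:=\sum_T\E[\partial^TF\mid\theta_{V(T)}]\,W^T,
\]
where $T$ ranges over trees with vertices in $[n]$ that contain vertex $1$, including the single vertex. It keeps $\cH_{U,\alpha}$ exactly when $\alpha$ is acyclic and $\chi=0$. Indeed, an acyclic graph $\alpha$ on $U\cup\{1\}$ has $\chi+1$ components. Note that $\E[\theta_1\Pi F]=\E[\theta_1F]$.

In general $\Pi g$ is not an estimator, because it depends on $\theta$ and $W$ separately. It can nevertheless be approximated by one at no cost in degree.

\begin{proposition}\label{prop:tree}
Let $(g_n)$ be a regular sequence of polynomials and let $\varepsilon>0$. There are polynomials $g_n'$ with $\deg g_n'\le\deg g_n$ and $\limsup_n\|g_n'-\Pi g_n\|\le\varepsilon$.
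\end{proposition}

Lemma~\ref{lem:smooth} and Proposition~\ref{prop:tree} are proved in Appendices~\ref{app:smooth} and~\ref{app:tree}.

\subsection{Limits of tree coefficients}

Let $K$ be the complex Hilbert space of families $v=(v_T)$, indexed by isomorphism classes of finite rooted trees, in which $v_T\in L^2(\pi^{\otimes V(T)})$ is invariant under $\mathrm{Aut}(T)$ and
\[
\|v\|^2=\sum_T\frac{\|v_T\|_{L^2}^2}{\lambda^{|T|}\,|\mathrm{Aut}(T)|}<\infty .
\]
Here $|T|$ is the number of edges, and automorphisms fix the root. Inner products are linear in the first argument. The space $K^{\otimes k}$ has the same description in terms of \emph{$k$-forests}, that is, ordered lists of $k$ rooted trees. Let $\one,\vartheta\in K$ be supported on the one-vertex tree, where they equal $1$ and $x$ respectively.

For $F\in K^{\otimes k}$ and $j\in\mathbb N^k$, define $F^j(x)\in K^{\otimes|j|}$ as follows. Restrict $F$ to forests in which root $a$ has exactly $j_a$ children, set the root variables to $x=(x_1,\dots,x_k)$, and regard the children as the new roots. Counting the orderings of the branches gives
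\begin{equation}\label{eq:branch}
\|F\|^2=\sum_{j\in\mathbb N^k}\frac{\E\|F^j(\theta_1,\dots,\theta_k)\|^2}{j!\,\lambda^{|j|}} .
\end{equation}
For $v\in K$ with $\ip v\vartheta=1$ and a univariate polynomial $\varphi$, define $\Phi_\varphi(v)\in K$ by
\begin{equation}\label{eq:Phi}
\Phi_\varphi(v)^j(x):=\varphi^{(j)}(x)\,v^{\otimes j}.
\end{equation}
This map plays the role of one AMP step.

Call a sequence of polynomials $(g_n)$ \emph{$(k,d)$-admissible}, for $k\ge0$ and $d\in\mathbb Z$, if it is regular, is invariant under permutations of $[n]$ fixing $1,\dots,k$, and has $\deg g_n\le D_n+d$ for large $n$. Place a $k$-forest $T$ in $[n]$ with its roots at $1,\dots,k$, and set
\[
\hat g_{n,T}(x):=n^{|T|/2}\,\E[\partial^Tg_n\mid\theta_{V(T)}=x].
\]
By invariance, the placement is immaterial. Limits of these coefficients, and of related quantities, are taken along a fixed nonprincipal ultrafilter on the sequence of dimensions.

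\begin{lemma}\label{lem:limit}
If $(g_n)$ is $(k,d)$-admissible, then each $\hat g_{n,T}$ converges in $L^2$, and the limits form an element $\hat g\in K^{\otimes k}$. For $k=1$, we have $\|\hat g\|=\lim\|\Pi g_n\|$ and $\ip{\hat g}\vartheta=\lim\E[\theta_1g_n]$.
\end{lemma}

Let $V_k^d\subseteq K^{\otimes k}$ be the closure of the linear space of all such $\hat g$. Clearly $V_k^d$ increases with $d$, contains $\one^{\otimes k}$, and is invariant under permutations of the $k$ factors.

\begin{lemma}\label{lem:closure}
\begin{enumerate}
\item[(a)] $V_{k+l}^d\subseteq V_k^d\otimes V_l^d$.
\item[(b)] Let $F=\hat g$ for a $(k,d)$-admissible sequence. There is an entire function $\varphi$ on $\C^k$ such that, for all $j\in\mathbb N^k$ and $\pi^{\otimes k}$-almost all $x$,
\[
F^j(x)\in V_{|j|}^{d-|j|},\qquad\ip{F^j(x)}{\vartheta^{\otimes|j|}}=\partial^j\varphi(x).
\]
\item[(c)] Let $\varphi$ be a polynomial of degree $m$ and let $\ip v\vartheta=1$. If $v^{\otimes l}\in V_l^d$ for all $l\le km$, then $\Phi_\varphi(v)^{\otimes k}\in V_k^{d+km}$.
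\end{enumerate}
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:closure}. The reverse of inclusion (a) is not available, since multiplying two polynomials adds their degrees. Lemma~\ref{lem:char} below is the substitute for it.

\subsection{From trees to AMP}

For an entire function $\varphi$ on $\C^k$, put
\[
[\varphi]_\tau^2:=\sum_j\frac{\E|\partial^j\varphi(\theta_1,\dots,\theta_k)|^2}{j!\,\tau^{|j|}}.
\]
If $\varphi$ is a polynomial, write $\varphi(x)=\E\psi(x+G/\sqrt\tau)$ with $G\sim\mathsf N(0,I_k)$, and let $y_a=\theta_a+G_a/\sqrt\tau$. As in \eqref{eq:iso}, $[\varphi]_\tau^2=\E|\psi(y)|^2$. Conditioning on $y$ and applying Cauchy--Schwarz gives
\begin{equation}\label{eq:scalar}
|\E[\theta_1\cdots\theta_k\,\varphi(\theta_1,\dots,\theta_k)]|^2\le S(\tau)^k\,[\varphi]_\tau^2 .
\end{equation}
For $k=1$ the constant $S(\tau)$ is optimal over polynomials, since these are dense in $L^2$ of the sub-Gaussian law of $y$.

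Let $\cc_k^d$ be the squared norm of the projection of $\vartheta^{\otimes k}$ onto $V_k^d$. We have $\cc_0^d=1$ and $\cc_k^d\ge\mu^{2k}$. Lemma~\ref{lem:closure}(a) gives $\cc_{k+l}^d\le\cc_k^d\cc_l^d$. Hence the limit
\[
\rho_d:=\lim_{k\to\infty}(\cc_k^d)^{1/k}\ge\mu^2
\]
exists.

\begin{lemma}\label{lem:rec}
Let $b,t>0$. If $\cc_l^{d-1}\le b\,t^l$ for all $l\ge0$, then $\cc_k^d\le b\,\SE_\lambda(t)^k$ for all $k$.
\end{lemma}

\begin{proof}
Take $F$ and $\varphi$ as in Lemma~\ref{lem:closure}(b). Then $|\partial^j\varphi(x)|^2\le b\,t^{|j|}\|F^j(x)\|^2$ almost everywhere. This includes $j=0$, because $b\ge1$. By \eqref{eq:branch}, $[\varphi]_{\lambda t}^2\le b\|F\|^2$.

Fix $\tau>\lambda t$. Choose $x_0$ with $\sum_j|\partial^j\varphi(x_0)|^2/(j!(\lambda t)^{|j|})<\infty$, and let $\varphi_m$ be the Taylor polynomials of $\varphi$ at $x_0$. By Cauchy--Schwarz, $|\varphi-\varphi_m|^2(w)\le o_m(1)\,e^{\lambda t|w-x_0|^2}$. Now $[h]_\tau^2=\E|h(\theta+\Gamma)|^2$, where $\Gamma\in\C^k$ has density proportional to $e^{-\tau|w|^2}$. Since $\theta$ is bounded, $[\varphi-\varphi_m]_\tau\to0$. Thus \eqref{eq:scalar} applies to $\varphi$, and
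\[
|\ip F{\vartheta^{\otimes k}}|^2=|\E[\theta_1\cdots\theta_k\,\varphi]|^2\le b\,S(\tau)^k\|F\|^2 .
\]
Such $F$ are dense in $V_k^d$. Let $\tau\downarrow\lambda t$.
\end{proof}

\begin{lemma}\label{lem:gap}
We have $\cc_1^0\le\SE_\lambda(\cc_1^0)$. If $\SE_\lambda(t)<t<\cc_1^0$, then $\rho_d\ge t$ for every $d\le0$.
\end{lemma}

\begin{proof}
Since $\cc_l^{d-1}\le(\cc_1^{d-1})^l$, Lemma~\ref{lem:rec} gives $\cc_1^d\le\SE_\lambda(\cc_1^{d-1})\le\SE_\lambda(\cc_1^d)$. This proves the first claim. It also shows that $\cc_1^{d-1}\le t$ would imply $\cc_1^d<t$. By downward induction, $\cc_1^d>t$ for all $d\le0$.

Suppose $\rho_d<t$. Then $b:=\sup_{k\ge0}\cc_k^d/t^k$ is finite. As $\cc_l^{d-1}\le\cc_l^d$, Lemma~\ref{lem:rec} gives $\cc_k^d/t^k\le b\,\SE_\lambda(t)/t$ for all $k\ge1$. Hence $b\le\max\{1,b\,\SE_\lambda(t)/t\}$, which forces $b=1$. Then $\cc_1^d\le t$, a contradiction.
\end{proof}

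\begin{lemma}\label{lem:char}
For every $d$ there is $v\in K$ with $\ip v\vartheta=1$, $\|v\|^2\le1/\rho_d$, and $v^{\otimes k}\in V_k^d$ for all $k$.
\end{lemma}

\begin{proof}
Let $\mathcal S_k$ be the space of symmetric tensors in $V_k^d$, and let $\mathsf p_k$ be the orthogonal projection onto it. Lemma~\ref{lem:closure}(a) gives $\mathcal S_{k+l}\subseteq\mathcal S_k\otimes\mathcal S_l$, so $\mathsf p_{k+l}(\mathsf p_k\otimes\mathsf p_l)=\mathsf p_{k+l}$. The product $F\cdot F':=\mathsf p_{k+l}(F\otimes F')$ therefore makes the $\ell^1$-direct sum $\bigoplus_{k\ge0}\mathcal S_k$ a commutative unital Banach algebra.

The $k$-th power of $\mathsf p_1\vartheta$ is $\mathsf p_k\vartheta^{\otimes k}$, so $\mathsf p_1\vartheta$ has spectral radius $\sqrt{\rho_d}$. By Gelfand's theorem, there is a multiplicative linear functional $\omega$ of norm one with $|\omega(\mathsf p_1\vartheta)|=\sqrt{\rho_d}$. Write $\omega(\mathsf p_kF)=\ip F{w_k}$, where $w_k\in\mathcal S_k$ and $\|w_k\|\le1$. For all $u_1,\dots,u_k\in K$,
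\[
\ip{u_1\otimes\dots\otimes u_k}{w_k}=\omega(\mathsf p_1u_1\cdots\mathsf p_1u_k)=\prod_a\ip{u_a}{w_1}.
\]
Hence $w_k=w_1^{\otimes k}$. Take $v=w_1/\ip{w_1}\vartheta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If \eqref{eq:main} fails, there are counterexamples with $n\to\infty$ and $D_n\to\infty$, and we may assume $Q_n(D_n,\lambda_\pm)\to q_\pm$. We reach a contradiction by finding a point of $\cM(\lambda)$ in the open interval $(q_-,q_+)$.

\emph{Step 1: a vector with all its powers.} Work at a level $\lambda_1\in(\lambda_-,\lambda)$. Let $g_n$ be the orthogonal projection of $\theta_1$ onto polynomials of degree at most $D_n$, computed at level $\lambda_-$. It is invariant under permutations fixing $1$, and
\[
\E[\theta_1g_n]=\|g_n\|_{\lambda_-}^2=Q_n(D_n,\lambda_-).
\]
By Lemma~\ref{lem:smooth}, $(g_n)$ is $(1,0)$-admissible at level $\lambda_1$. By Lemma~\ref{lem:limit}, $\ip{\hat g}\vartheta=q_-$ and $\|\hat g\|^2\le q_-$. Thus $a:=\cc_1^0$ satisfies $a\ge q_-$, and Lemma~\ref{lem:gap} gives $\SE_{\lambda_1}(a)\ge a$. Define
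\[
t_0:=\sup\big(\{\mu^2\}\cup\{t\in(0,a):\SE_{\lambda_1}(t)<t\}\big)\in[\mu^2,a].
\]
By continuity, $\SE_{\lambda_1}(t)\ge t$ on $[t_0,a]$. By Lemma~\ref{lem:gap}, $\rho_d\ge t_0$ for all $d\le0$. So for every $d\le0$, Lemma~\ref{lem:char} provides $v_0$ with
\begin{equation}\label{eq:start}
\ip{v_0}\vartheta=1,\qquad\|v_0\|^2\le1/t_0,\qquad v_0^{\otimes k}\in V_k^d\ \text{ for all }k .
\end{equation}
Raising the level decreases all norms and leaves the coefficients $\hat g_{n,T}$ unchanged. Hence \eqref{eq:start} also holds at level $\lambda_+$, where we work from now on.

\emph{Step 2: running AMP.} We have $\SE_{\lambda_+}(t)>t$ on $[t_0,a]$. The iterates of $\SE_{\lambda_+}$ started at $t_0$ therefore increase to a fixed point $u>a$. Given $\varepsilon>0$, continuity allows us to choose positive $t_1,\dots,t_L$ with $t_i<\SE_{\lambda_+}(t_{i-1})$ and $t_L\ge u-\varepsilon$. Since \eqref{eq:scalar} is optimal for $k=1$, there are polynomials $\varphi_i$ with
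\[
\E[\Theta\varphi_i(\Theta)]=1,\qquad[\varphi_i]^2_{\lambda_+t_{i-1}}\le1/t_i .
\]
Put $m_0=0$ and $m_i=(m_{i-1}+1)\deg\varphi_i$. None of these choices depends on $d$.

Now take $d=-m_L$, take $v_0$ from \eqref{eq:start}, and set $v_i=\Phi_{\varphi_i}(v_{i-1})$. By induction, using \eqref{eq:branch}, \eqref{eq:Phi} and Lemma~\ref{lem:closure}(c),
\[
\ip{v_i}\vartheta=1,\qquad\|v_i\|^2\le1/t_i,\qquad v_i^{\otimes k}\in V_k^{d+km_i}\ \text{ for all }k.
\]
In particular, $v_L\in V_1^0$.

\emph{Step 3: back to estimators.} Choose a $(1,0)$-admissible sequence whose limit is arbitrarily close to $v_L$, and apply Proposition~\ref{prop:tree} to it. By Lemma~\ref{lem:limit}, we obtain polynomials $g_n'$ of degree at most $D_n$ for which $\lim\E[\theta_1g_n']$ is arbitrarily close to $1$ and $\lim\|g_n'\|_{\lambda_+}$ is arbitrarily close to $\|v_L\|$. By \eqref{eq:Q}, $q_+\ge t_L\ge u-\varepsilon$. Since $\varepsilon$ is arbitrary,
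\[
q_-\le a<u\le q_+ .
\]
Strict monotonicity of $S$ gives $\SE_\lambda(a)>a$ and $\SE_\lambda(u)<u$. By \eqref{eq:psiprime}, $\Psi_\lambda'(a)<0<\Psi_\lambda'(u)$. So $\Psi_\lambda$ has a local minimizer in $(a,u)$, which proves \eqref{eq:main}.

For a limit profile $q$, \eqref{eq:main} shows that $[q(\lambda_-),q(\lambda_+)]$ meets the finite set $\cM(\lambda)$. Letting $\lambda_\pm\to\lambda$ proves the last assertion.
\end{proof}

\appendix

\section{Proofs of Lemmas \ref{lem:linear} and \ref{lem:smooth}}\label{app:smooth}

In both proofs, fix $\lambda'\in(\lambda_0,\lambda)$.

\subsection{Proof of Lemma \ref{lem:linear}: Linear degree}

Let $f$ be the posterior mean of $\theta_1$ at level $\lambda_0$, and let $g$ be its transform. Since $|f|\le B$, the function $g$ is entire and \eqref{eq:iso} still holds. Hence
\[
\|g-\theta_1\|_\lambda^2\le\|g-\theta_1\|_{\lambda_0}^2=\MMSE_n(\infty,\lambda_0),
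\]
and $\E|g(W)|^2\le B^2$ at level $\lambda_0$. Let $h$ be $g$ minus its Taylor polynomial of degree $D$ at the origin. At level $\lambda'$ we have $\E|h(W)|^2\le B^2(\lambda_0/\lambda')^D$. Put $\kappa=1/\lambda'-1/\lambda$. Apply \eqref{eq:eval} at level $1/\kappa$, with $u=X$ and with $x$ the noise at level $\lambda$. This gives
\[
\|h\|_\lambda^2\le B^2e^{nB^4/(2\kappa)}(\lambda_0/\lambda')^D,
\]
which tends to zero for $D=\lfloor Cn\rfloor$ and $C$ large. \qed

\subsection{Proof of Lemma \ref{lem:smooth}: Regularity}

Put $\kappa=1/\lambda_0-1/\lambda'$, $R=3B$, $a=3(B^2+1)/\kappa$ and $\delta=e^{-aR^2-aR^4}$. Let $\Xi\in\C^n$ have i.i.d.\ entries that are $0$ with probability $1-\delta$ and otherwise uniform on the circle of radius $R$. Let $N_\theta=\sum_i(\mathrm{Id}-\E_{\theta_i})$, where $\E_{\theta_i}$ integrates out $\theta_i$ only.

For a univariate polynomial $\varphi$ and $x,x'\in[-B,B]$, Cauchy--Schwarz and $\sum_{l\ge1}(2/3)^{2l}<1$ give $|\varphi(x')-\varphi(x)|^2\le\sum_{l\ge1}R^{2l}|\varphi^{(l)}(x)/l!|^2$. Therefore
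\[
\E|\varphi(\Theta)|^2+\delta\,\mathrm{Var}\,\varphi(\Theta)\le\E|\varphi(\Theta+\Xi_1)|^2 .
\]
An inequality between nonnegative Hermitian forms tensorizes. So for polynomials $\varphi$ on $\C^n$,
\begin{equation}\label{eq:tensor}
\ip\varphi{(1+\delta)^{N_\theta}\varphi}_{L^2(\pi^{\otimes n})}\le\E|\varphi(\theta+\Xi)|^2 .
\end{equation}

Fix $\theta$ and set $u(\xi)=(\theta\xi^\sT+\xi\theta^\sT+\xi\xi^\sT)/\sqrt n$. Let $W'$ have level $1/\kappa$. We claim that for all polynomials $h$,
\begin{equation}\label{eq:dom}
\E|h(u(\Xi))|^2\le3\,\E|h(W')|^2 .
\end{equation}
Expanding in monomials shows that the best constant is the norm of the integral operator on $L^2(\Xi)$ with kernel $\exp(\ip{u(\xi)}{u(\xi')}_F/2\kappa)$. In the positive semidefinite order, the Gram kernel of a sum of three terms is at most three times the sum of their Gram kernels. By the Schur product theorem, exponentiation preserves this order. So the kernel is dominated by
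\[
\exp\big(a\ip\xi{\xi'}+a\ip\xi{\xi'}^2/n\big)=\E_G\prod_i\exp\big(b\,\xi_i\overline{\xi_i'}\big),\qquad b=a+G\sqrt{2a/n}.
\]
The powers of $\Xi_1$ are orthogonal. The nonzero eigenvalues of each factor are therefore $1$ and $\delta(bR^2)^l/l!$ for $l\ge1$. The operator norm is at most
\[
\E_G\max\{1,\delta e^{|b|R^2}\}^n\le1+2\delta^ne^{naR^2+naR^4}=3,
\]
which proves \eqref{eq:dom}.

Let $W$ have level $\lambda'$, so that $W+W'$ has level $\lambda_0$. Apply \eqref{eq:tensor} to $\varphi(x)=g(xx^\sT/\sqrt n+W)$ and \eqref{eq:dom} to $h=g(X+W+\cdot)$, and average. We obtain
\[
\ip g{(1+\delta)^{N_\theta}(\lambda/\lambda')^{N_{\rm e}}g}_\lambda=\ip g{(1+\delta)^{N_\theta}g}_{\lambda'}\le3\|g\|_{\lambda_0}^2 .
\]
The operators $N,N_\theta,N_{\rm e}$ commute, and $N\le N_\theta+3N_{\rm e}$. Any $s>0$ with $e^{2s}\le1+\delta$ and $e^{6s}\le\lambda/\lambda'$ works. \qed

\section{Proof of Proposition \ref{prop:tree}}\label{app:tree}

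\subsection{Notation and summation bounds}

Constants $C$ may change from line to line. They never depend on $n$, on the size $r$ defined next, or on the Taylor order $l$ in \eqref{eq:taylor}.

Say that $F\in\cH_n$ has \emph{size} at most $r$ if it lies in the spectral subspace $N\le r$. We always take $r\ge1$. The operators $E_i$ and $\partial_e$ do not increase size. Multiplication by a bounded function of $\theta_i$ adds at most $1$, and multiplication by $W_e$ adds at most $3$.

A sequence of operators $O$ is \emph{tame} if, whenever $F$ has size at most $r$, the image $OF$ has size at most $Cr$ and
\[
\|OF\|\le Cr^Ce^{Cr/\sqrt n}\|F\|.
\]
It is \emph{small} if $\sqrt n\,O$ is tame. Tame operators form an algebra in which the small ones form an ideal. By decomposing according to the eigenvalues of $N$, one sees that tame operators preserve regularity, and that small ones send regular sequences to zero in norm.

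Call a tame operator \emph{realizable} if it differs by a small operator from one that maps every polynomial in $z=X+W$ to a polynomial in $z$ of no larger degree. Realizable operators form an algebra.

Since $\mu\ne0$, we can form the linear statistic $\tth_j=(\mu\sqrt n)^{-1}\sum_iz_{ij}$. Its error is
\[
\zeta_j:=\tth_j-\theta_j=\frac{\theta_j}{\mu n}\sum_i(\theta_i-\mu)+\frac1{\mu\sqrt n}\sum_iW_{ij}.
\]

\begin{lemma}
Suppose that $F$ and all $F_j,F_e$ have size at most $r$. Then
\begin{gather}
\Big\|\sum_jF_j\Big\|^2\le n\sum_j\|F_j\|^2,\quad\text{and $n$ may be replaced by $r$ if all }E_jF_j=0,\label{S1}\\
\sum_e\|\partial_eF\|^2\le\lambda r\|F\|^2,\qquad\Big\|\sum_eW_eF_e\Big\|^2\le Cr\sum_e\|F_e\|^2,\label{S2}\\
\Big\|\sum_j\zeta_jF_j\Big\|^2\le Cr\sum_j\|F_j\|^2 .\label{S3}
\end{gather}
\end{lemma}

\begin{proof}
The bound \eqref{S1} is Cauchy--Schwarz. If $E_jF_j=0$, only indices $j\in U$ contribute to the component in $\cH_{U,\alpha}$, and $|U|\le r$. The first bound in \eqref{S2} follows from $\sum_e\sigma_e^2\|\partial_eF\|^2=\ip F{N_{\rm e}F}$. The second follows by duality, since $W_e$ has adjoint $\sigma_e^2\partial_e$.

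The $W$-part of \eqref{S3} follows from \eqref{S2}. For the other part, put $H=\sum_j\theta_jF_j$, so that $\|H\|^2\le nB^2\sum_j\|F_j\|^2$. Write
\[
\sum_i(\theta_i-\mu)H=\sum_i(\theta_i-\mu)E_iH+\sum_i(\theta_i-\mu)P_iH .
\]
Both sums have squared norm at most $Crn\|H\|^2$. For the first, use the second form of \eqref{S1}. For the second, use the first form together with $\sum_i\|P_iH\|^2\le(r+1)\|H\|^2$.
\end{proof}

Next we imitate $E_i$ by replacing row $i$ with an artificial row. Let $z^{i,x}$ be obtained from $z$ by replacing $z_{ij}$ with $x\tth_j/\sqrt n$ for $j\ne i$, and $z_{ii}$ with $x^2/\sqrt n$. For a function $p$ bounded on $[-B,B]$, put
\[
\tE_i^pg(z):=\int p(x)\,g(z^{i,x})\,\pi(\mathrm dx).
\]
The substitution is affine in $z$, so $\tE_i^p$ does not increase the degree. Taylor expansion in $\zeta$ gives
\begin{equation}\label{eq:taylor}
\tE_i^p=E_i\,p(\theta_i)+\sum_{l\ge1}R_{i,l},\qquad
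R_{i,l}=\frac1{l!\,n^{l/2}}\sum_{j_1,\dots,j_l\ne i}\zeta_{j_1}\cdots\zeta_{j_l}\,E_i\,p(\theta_i)\theta_i^l\,\partial_{ij_1}\cdots\partial_{ij_l}.
\end{equation}
Here functions act by multiplication. This formula extends $\tE_i^p$ to all of $\cH_n$.

If $F$ has size at most $r$, only $l\le r$ contributes, so all intermediate sizes are at most $5r$. Apply \eqref{S3} and \eqref{S2} $l$ times each. A list of edges arises from at most two choices of $(i,j_1,\dots,j_l)$, so
\begin{equation}\label{eq:R}
\Big(\sum_i\|R_{i,l}F\|^2\Big)^{1/2}\le\frac{(Cr/\sqrt n)^l}{l!}\,\|F\| .
\end{equation}
Let $\Delta_j^p:=p(\theta_j)-\tE_j^p=P_j\,p(\theta_j)-\sum_{l\ge1}R_{j,l}$. By \eqref{S1} and \eqref{eq:R}, for $F_j$ of size at most $r$,
\begin{equation}\label{S4}
\Big\|\sum_j\Delta_j^pF_j\Big\|\le Cr\,e^{Cr/\sqrt n}\Big(\sum_j\|F_j\|^2\Big)^{1/2}.
\end{equation}

\subsection{Counting vertices minus edges}

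\begin{lemma}\label{lem:chi}
The operator $\chi$ is realizable.
\end{lemma}

\begin{proof}
Substitute $\tth$ for $\theta$ in the definition of $\chi$:
\[
L:=\sum_{i\ge2}(\mathrm{Id}-\tE_i^1)-\sum_{i\le j}\Big(z_{ij}-\frac{\tth_i\tth_j}{\sqrt n}\Big)\partial_{ij}.
\]
The substitution changes each sum at order one, but the two changes cancel. Indeed,
\[
z_{ij}-\tth_i\tth_j/\sqrt n=W_{ij}-(\theta_i\zeta_j+\zeta_i\theta_j+\zeta_i\zeta_j)/\sqrt n .
\]
Combining this with \eqref{eq:taylor} for $p=1$ gives
\[
L-\chi=\frac1{\sqrt n}\sum_j\zeta_j\Big(\sum_{i\notin\{1,j\}}P_i\theta_i\partial_{ij}+\one_{j\ne1}\theta_1\partial_{1j}+2\theta_j\partial_{jj}+\sum_{i\le j}\zeta_i\partial_{ij}\Big)-\sum_{i\ge2}\sum_{l\ge2}R_{i,l}.
\]
The first term is small by \eqref{S1}--\eqref{S3}; the factor $P_i$ allows the second form of \eqref{S1}. By \eqref{eq:R}, the last term has norm at most
\[
\sqrt n\sum_{l\ge2}(Cr/\sqrt n)^l/l!\le Cr^2n^{-1/2}e^{Cr/\sqrt n}
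\]
on elements of size at most $r$. So $L-\chi$ is small.

The operator $L$ may raise the degree by one. To correct this, put $\Delta_i=\tth_i-\tE_i^x=\zeta_i+\Delta_i^x$, where the superscript denotes $p(x)=x$. Subtract from $L$ the operator $n^{-1/2}\sum_{i\le j}\Delta_i\Delta_j\partial_{ij}$, which is small by \eqref{S2}, \eqref{S3} and \eqref{S4}. This replaces $\tth_i\tth_j$ by $\tth_i\tE_j^x+\tE_i^x\tth_j-\tE_i^x\tE_j^x$. The latter raises the degree by at most one, and $\partial_{ij}$ lowers it by one.
\end{proof}

\subsection{Counting subgraphs without leaves}

For a fixed multigraph $A$, let $N_A=\sum_\phi W^{\phi(A)}\partial^{\phi(A)}$, summed over injective maps $\phi:V(A)\to[n]$. On $\cH_{U,\alpha}$, this is a fixed positive multiple of the number of subsets of edges of $\alpha$ that form a copy of $A$.

\begin{lemma}\label{lem:cycle}
If every vertex of $A$ has degree at least two, with loops counted twice, then $N_A$ is realizable.
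\end{lemma}

\begin{proof}
Let $H$ be a set of edges of $A$, and let $b(H)$ be the number of vertices all of whose edges lie in $H$. For any family $F_\phi$ of size at most $r$,
\begin{equation}\label{eq:power}
\Big\|\sum_\phi X^{\phi(H)}W^{\phi(A\setminus H)}F_\phi\Big\|\le Cr^Cn^{(b(H)-|H|)/2}\Big(\sum_\phi\|F_\phi\|^2\Big)^{1/2}.
\end{equation}
To see this, apply \eqref{S1} to one vertex label at a time. A vertex with label $j$ that meets $A\setminus H$ costs only $C\sqrt r$, because the summand contains an entry from row $j$ of $W$ and is killed by $E_j$. Every other vertex costs $\sqrt n$. Each factor of $X$ then contributes $B^2/\sqrt n$, and each factor of $W$ contributes $C\sqrt r$.

The degree assumption gives $b(H)\le|H|$. Equality holds only if $H$ is a union of components of $A$ that are cycles. Let $\mathcal C$ be the collection of these unions, including the empty one, and let $\#H$ be the number of components. Define
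\[
O:=\sum_{H\in\mathcal C}(-1)^{\#H}O_H,\qquad O_H:=\sum_\phi X^{\phi(H)}z^{\phi(A\setminus H)}\partial^{\phi(A)}.
\]
Expand $z=X+W$. By inclusion--exclusion, the terms whose set of $X$-edges is a nonempty member of $\mathcal C$ cancel. Also, $\sum_\phi\|\partial^{\phi(A)}F\|^2\le Cr^C\|F\|^2$ by \eqref{S2}. Hence \eqref{eq:power} shows that $N_A$ is tame and $O-N_A$ is small.

It remains to realize each $O_H$. A set $H\in\mathcal C$ has as many vertices as edges, say $h$. So
\[
O_HF=n^{-h/2}\sum_{j_1,\dots,j_h}\theta_{j_1}^2\cdots\theta_{j_h}^2F_{j_1\dots j_h},
\]
where $F_{j_1\dots j_h}$ is the sum of $z^{\phi(A\setminus H)}\partial^{\phi(A)}F$ over those $\phi$ that label the vertices of $H$ by $j_1,\dots,j_h$. Applying \eqref{eq:power} to the graph $A\setminus H$ gives $\sum\|F_{j_1\dots j_h}\|^2\le Cr^C\|F\|^2$. Now replace the factors $\theta_j^2$ by $\tE_j^{x^2}$, one at a time. By \eqref{S1} and \eqref{S4}, each replacement changes the operator by a small one. The resulting operator maps polynomials in $z$ to polynomials in $z$ and does not increase the degree.
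\end{proof}

\subsection{Analytic continuation}

For a multigraph $\alpha$, with parallel edges distinguished, let
\[
\mathsf a_\alpha(w):=\sum_{H\subseteq\alpha\text{ acyclic}}w^{|H|}(1-w)^{|\alpha|-|H|}=\sum_{l\ge0}M_l(\alpha)\,w^l .
\]
Then $\mathsf a_\alpha(1)$ is the indicator that $\alpha$ is acyclic, and
\[
M_l(\alpha)=\sum_{A\subseteq\alpha,\ |A|=l}\ \sum_{H\subseteq A\text{ acyclic}}(-1)^{l-|H|}.
\]
The inner sum vanishes if $A$ has a vertex of degree one, as one sees by toggling its edge. Thus $M_0=\mathrm{Id}$, and every other $M_l$ is an $n$-independent linear combination of the operators in Lemma~\ref{lem:cycle}. By Lemma~\ref{lem:chi}, all the operators $M_l\chi^j$ are realizable.

Choose $s>0$ such that $\|e^{sN}g_n\|$ is bounded. Work in the Banach space of bounded functions on the set of all pairs $(U,\alpha)$, for all $n$, and consider the map
\[
(w,t)\longmapsto e^{-sN}\,\mathsf a_\alpha(w)\,e^{\mathrm it\chi}.
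\]
We have $|\mathsf a_\alpha(w)|\le(|w|+|1-w|)^N$ and $|\chi|\le N$. So this map is bounded and coordinatewise holomorphic, hence holomorphic, on the convex open set
\[
|w|+|1-w|<e^{s/2},\qquad|\mathrm{Im}\,t|<s/2 .
\]
This set contains $[0,1]\times\mathbb R$. The Taylor coefficients at $(0,0)$ are multiples of $e^{-sN}M_l\chi^j$. By the Hahn--Banach and identity theorems, every value of the map lies in their closed span.

Set $w=1$ and average over $t\in[0,2\pi]$. The result is $e^{-sN}$ times the indicator that $\alpha$ is acyclic and $\chi=0$, which is $e^{-sN}\Pi$. Hence, for any $\varepsilon'>0$, some finite $n$-independent combination $O$ of the $M_l\chi^j$ satisfies
\[
\|(O-\Pi)F\|\le\varepsilon'\|e^{sN}F\|\qquad\text{for all $n$ and all }F\in\cH_n .
\]
Since $O$ is realizable, $Og_n$ is within $o_n(1)$ of a polynomial of degree at most $\deg g_n$. Taking $\varepsilon'$ small proves the proposition. \qed

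\section{Proofs of Lemmas \ref{lem:limit} and \ref{lem:closure}}\label{app:closure}

Let $(g_n)$ be $(k,d)$-admissible. For fixed $l$, the sums $\sum_{|\beta|=l}\|\partial^\beta g_n\|^2$ and $\sum_{|\beta|=l}\sum_j\|P_j\partial^\beta g_n\|^2$ are bounded, by \eqref{S2} and regularity. Suppose $\beta$ spans $m$ vertices outside $[k]$, and $j\notin[k]\cup V(\beta)$. By invariance,
\begin{equation}\label{eq:orbit}
\|\partial^\beta g_n\|=O(n^{-m/2}),\qquad\|P_j\partial^\beta g_n\|=O(n^{-(m+1)/2}).
\end{equation}

For a fixed vertex set $V$, define $\E[\partial^\beta g_n\mid\theta_V=x]$ for all $x\in\C^V$ by substituting $x$ for $\theta_V$ in $\partial^\beta g_n(X)$ and averaging. This is a polynomial in $x$. For $x$ in a compact set, the substitution moves $X$ by $O(1)$ in Frobenius norm. So \eqref{eq:eval} gives, locally uniformly in $x$,
\begin{equation}\label{eq:local}
|\E[\partial^\beta g_n\mid\theta_V=x]|\le C\|\partial^\beta g_n\| .
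\end{equation}

\subsection{Proof of Lemma \ref{lem:limit}: Convergence}

A $k$-forest $T$ has $|T|$ non-root vertices. By \eqref{eq:orbit} and \eqref{eq:local}, the polynomials $\hat g_{n,T}$ are locally uniformly bounded. By Montel's theorem, they converge locally uniformly along the ultrafilter to entire functions $\hat g_T$. Since $\pi$ has bounded support, they also converge in $L^2$.

The forest $T$ has $(1+o_n(1))\,n^{|T|}/|\mathrm{Aut}(T)|$ placements. The corresponding terms $\E[\partial^Tg_n\mid\theta_{V(T)}]W^T$ are orthogonal components of $g_n$, each of squared norm $(\lambda n)^{-|T|}\|\hat g_{n,T}\|_{L^2}^2$. Hence $\|\hat g\|\le\lim\|g_n\|$. For $k=1$, these components sum to $\Pi g_n$. By regularity, trees with more than $r$ edges contribute $O(e^{-2sr})$ to its squared norm, uniformly in $n$. So $\|\hat g\|=\lim\|\Pi g_n\|$. The last identity is read off from the one-vertex tree. \qed

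\subsection{Proof of Lemma \ref{lem:closure}: Operations on roots}

Besides permuting roots, we use four operations. Each sends an admissible sequence $g$ to an admissible sequence $g'$. If $g$ has $k+1$ roots, $g^{(j)}$ denotes $g$ with the indices $k+1$ and $j>k$ exchanged. We write $T\sqcup\bullet$ for $T$ with an isolated root appended.

\emph{Adding a root.} Regard $g$ as having $k+1$ roots. Then $\hat g'=\hat g\otimes\one$. Indeed, by the first bound in \eqref{eq:orbit}, the coefficients of forests in which the new root has a child tend to zero. By the second, the other coefficients do not depend on the new root variable in the limit.

\emph{Cutting at root $a\le k$.} Let $g'=\sqrt n\,\partial_{a,k+1}g$. It has $k+1$ roots, and the degree drops by one. It is regular, because an invariant $F$ of size at most $r$ satisfies $(n-k)\|\partial_{a,k+1}F\|^2\le\lambda r\|F\|^2$. By definition, $\hat g'_T=\hat g_{T+(a,k+1)}$.

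\emph{Contracting the last root against a bounded $p$.} Let $g'=n^{-1}\sum_{j>k}\tE_j^pg^{(j)}$. The degree does not increase. By \eqref{S4}, $g'$ differs from the regular sequence $n^{-1}\sum_{j>k}p(\theta_j)g^{(j)}$ by a small operator applied to $g$. The difference is invariant and tends to zero in norm, so it does not affect the limiting coefficients. By \eqref{eq:orbit}, the indices $j\in V(T)$ contribute $O(n^{-1/2})$ to the coefficient at $T$. The remaining indices give
\[
\hat g'_T(x)=\int p(y)\,\hat g_{T\sqcup\bullet}(x,y)\,\pi(\mathrm dy).
\]

\emph{Attaching the last root to root $a\le k$.} Let
\[
g'=\frac1{\sqrt n}\sum_{j>k}z_{aj}g^{(j)}=\frac{\theta_a}n\sum_{j>k}\theta_jg^{(j)}+\frac1{\sqrt n}\sum_{j>k}W_{aj}g^{(j)}.
\]
The degree increases by at most one, and $g'$ is regular by \eqref{S1} and \eqref{S2}. The first sum is treated as in the contraction. In the second, only terms with $(a,j)\in T$ contribute to the coefficient at $T$. Thus $\hat g'=\mathsf J_a\hat g$, where
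\[
(\mathsf J_aF)_T(x)=x_a\int y\,F_{T\sqcup\bullet}(x,y)\,\pi(\mathrm dy)+\sum_{c\text{ child of }a}F_{T-(a,c)}(x),
\]
and $c$ is the last root of $T-(a,c)$.

\medskip
\emph{Part (a).} Let $g$ be $(k+1,d)$-admissible. Fix a rooted tree $T_0$ and bounded functions $p_i$, $i\in V(T_0)$. Starting from the last root, cut successively along the edges of $T_0$, and then contract each vertex $i$ of $T_0$ against $p_i$. This shows that the family
\[
T\mapsto\int\hat g_{T\sqcup T_0}\prod_ip_i\;\mathrm d\pi^{\otimes V(T_0)}
\]
lies in $V_k^d$. These functionals on the last factor separate the points of $K$, so $V_{k+1}^d\subseteq V_k^d\otimes K$. By iterating and permuting the factors, $V_{k+l}^d$ lies in both $V_k^d\otimes K^{\otimes l}$ and $K^{\otimes k}\otimes V_l^d$. Their intersection is $V_k^d\otimes V_l^d$.

\emph{Part (b).} Cut $j_a$ times at each root $a$, and contract the original roots against bounded functions $p_a$. This shows that $\int\prod_ap_a(x_a)F^j(x)\,\pi^{\otimes k}(\mathrm dx)\in V_{|j|}^{d-|j|}$. The $p_a$ are arbitrary and $K$ is separable, so the first claim follows.

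For the second claim, the chain rule at a root $a$ gives
\[
\partial_{x_a}\hat g_{n,T}(x)=n^{(|T|-1)/2}\sum_{i=1}^n(1+\one_{i=a})\,\E[\theta_i\,\partial_{ai}\partial^Tg_n\mid\theta_{V(T)}=x].
\]
The terms with $i\in V(T)$ are $O(n^{-1/2})$ by \eqref{eq:orbit} and \eqref{eq:local}. Let $T^+$ be $T$ with a new leaf attached to $a$. In the limit,
\[
\partial_{x_a}\hat g_T(x)=\int y\,\hat g_{T^+}(x,y)\,\pi(\mathrm dy).
\]
Take $\varphi$ to be the coefficient of the edgeless forest, and iterate this identity.

\emph{Part (c).} By the Leibniz rule, $\mathsf J_1(\Phi_\psi(v)\otimes v)=\Phi_{x\psi}(v)$ for every polynomial $\psi$. Also $\Phi_1(v)=\one$. Therefore
\[
\Phi_{x^{j_1}}(v)\otimes\dots\otimes\Phi_{x^{j_k}}(v)=\mathsf J_1^{j_1}\cdots\mathsf J_k^{j_k}\big(\one^{\otimes k}\otimes v^{\otimes|j|}\big).
\]
By \eqref{eq:branch}, $\mathsf J_a$ has norm at most $B^2+\sqrt{(l+1)/\lambda}$ on vectors supported on forests in which root $a$ has at most $l$ children. So the map $F\mapsto\mathsf J_1^{j_1}\cdots\mathsf J_k^{j_k}(\one^{\otimes k}\otimes F)$ is bounded. By the adding and attaching operations and continuity, it sends $V_{|j|}^d$ into $V_k^{d+|j|}$. Finally, $\Phi_\varphi(v)^{\otimes k}$ is a linear combination of the displayed tensors with $|j|\le km$. \qed

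\end{document}
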